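# Total Variation Universality of the Eigenvalues of Sample Correlation Matrices for Smooth Independent Variates with $3+\delta$ Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $R_n$ be the Pearson correlation matrix of $n$ observations on $p$ independent real variates, where $n/p\to\gamma\in(0,\infty)$ and $\gamma\ne1$. The variates may have different laws. We assume that, after standardization, they have uniformly smooth densities and uniformly bounded moments of order $3+\delta$. We prove that the joint law of all the eigenvalues of $R_n$ is within $n^{-c}$, in total variation, of the corresponding law for normal data. Over this class, every test of independence based on the eigenvalues is therefore asymptotically distribution-free. No moments have to match those of the normal law, and the fourth moment may be infinite. When $\gamma>1$ the conclusion fails for Student's law with three degrees of freedom, so the exponent 3 cannot be lowered.

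*AMS (2020) subject classification.* 60B20, 60F05, 62H15, 62H20.

*Keywords and phrases.* Sample correlation matrix, joint law of eigenvalues, total variation, heavy tails, distribution-free test.

## 1 Introduction

Consider testing whether $p$ variates with unknown means and variances are independent, when $p$ is comparable to the sample size $n$. The eigenvalues of the sample correlation matrix $R_n$ are natural statistics, since changes of location and scale do not affect them. For a normal population their null law has no unknown parameter, so the critical value of any test based on them can be simulated. We ask whether such critical values remain valid for other populations.

Jiang (2004) proved that the empirical distribution of these eigenvalues has the same limit for all i.i.d. data with finite variance. He proved the same for the largest eigenvalue under a fourth moment, and conjectured Tracy–Widom fluctuations. Later work has treated particular statistics. Xiao and Zhou (2010) found the limit of the smallest eigenvalue. Bao, Pan and Zhou (2012) and Pillai and Yin (2012) proved Tracy–Widom limits for light-tailed data. Gao et al. (2017) proved a central limit theorem for linear spectral statistics, and Li et al. (2024) identified $t^3P(|\xi|>t)\to0$ as its threshold. Lin et al. (2026) and Li et al. (2026) determined when heavy tails produce outliers.

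These results do not cover an arbitrary function of the spectrum, such as the smallest gap or a statistic combining all the gaps. We treat all such functions at once, for smooth densities and $\gamma\neq1$.

Let $X=(x_{ij})$ be a real $n\times p$ data matrix with columns $x_1,\dots,x_p$. Let $\Pi$ be the orthogonal projection onto $e^\perp$, where $e=(1,\dots,1)^\top\in\mathbb R^n$. Then
$$R_n=Y^\top Y,\qquad Y=(Y_1,\dots,Y_p),\qquad Y_j=\Pi x_j/|\Pi x_j|.$$
Put $q=\min(n-1,p)$, and let $\operatorname{spec}(R_n)\in\mathbb R^q$ list the $q$ largest eigenvalues in decreasing order. The other eigenvalues vanish. Write $R_n^G$ and $Y^G$ for the same matrices formed from independent standard normals.

**Condition A.** The $x_{ij}$ are independent, and the entries of each column have a common law, which may depend on $n$. After standardization to mean 0 and variance 1, the law of column $j$ is that of a variable $\xi_j$ with a $C^\infty$ density $f_j$ on $\mathbb R$. For some $\delta\in(0,1/2]$ and constants not depending on $j$ or $n$,
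$$E|\xi_j|^{3+\delta}\le C_0,\qquad E\big|f_j^{(k)}(\xi_j)/f_j(\xi_j)\big|^l\le C_{k,l}\quad(k,l\ge1).$$

Examples are Student's law with more than three degrees of freedom, the logistic, Gumbel and log-normal laws, and finite normal mixtures. Any variable with $3+\delta$ moments also qualifies after an independent nondegenerate normal error is added to it.

**Theorem 1.1.** *Suppose that Condition A holds and $n/p\to\gamma\in(0,\infty)\setminus\{1\}$. There is $c>0$, depending only on $\delta$, such that for all large $n$,*
$$\sup_{\mathcal B}\big|P(\operatorname{spec}(R_n)\in\mathcal B)-P(\operatorname{spec}(R_n^G)\in\mathcal B)\big|\le n^{-c},$$
*where the supremum is over all Borel sets in $\mathbb R^q$.*

The coupling description of total variation gives the following at once.

**Corollary 1.1.** *Under the assumptions of Theorem 1.1, for large $n$ the data can be coupled with normal data so that $R_n$ and $R_n^G$ have exactly the same eigenvalues with probability at least $1-n^{-c}$. Any test based on the eigenvalues that has size $\alpha$ for normal data rejects with probability within $n^{-c}$ of $\alpha$.*

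In particular, under these assumptions every limit in distribution for a function of $\operatorname{spec}(R_n^G)$ holds for $R_n$ with the same normalization. The next statement shows that the exponent 3 is sharp. It also follows from Li et al. (2026), whose collision argument we use.

**Proposition 1.1.** *Let $n/p\to\gamma\in(1,\infty)$, and let the $x_{ij}$ be i.i.d. Student variables with three degrees of freedom. Then the supremum in Theorem 1.1 is bounded away from zero for large $n$.*

**Remark 1.** The theorem depends on the normalization of the columns. For sample covariance matrices, even the limit law of the trace involves the fourth moment. For Student data with between three and four degrees of freedom, their largest eigenvalue diverges (Auffinger, Ben Arous and Péché, 2009).

**Remark 2.** Some regularity is necessary, because for discrete data the two laws are mutually singular. We do not treat nonsmooth densities, the case $\gamma=1$, or laws with a third moment but no higher one.

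The proof uses the fact that, after Gaussian noise is added to a matrix whose eigenvalues are close to their typical positions, the law of the spectrum depends essentially on only a few traces of powers. These traces can be compared by replacing one column at a time. There are two obstacles. First, $Y$ contains no additive Gaussian noise: its columns have length one, and a column with a very large entry is almost a coordinate vector. We create the missing noise by random rotations, which preserve the spectrum, and separate it by a reverse heat flow on matrix space. Second, the matrix left after this separation has dependent entries and no usable description. We locate its eigenvalues by arguing backward from the traces of powers of $R_n$.

Several tools come from earlier work.

- The entrywise reverse heat flow is due to Erdős et al. (2010). Bourgade (2022) used it for extreme gaps of Wigner matrices.
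- Lemma 2.4 uses the Gaussian cases of the Harnack inequality of Wang (1997) and the entropy bound of Bobkov, Gentil and Ledoux (2001). In related work, Chen and Li (2026) pass from a low-degree comparison with the GOE to total variation convergence of spectra after Gaussian noise is added.
- Lemma 2.9 uses the method of characteristics, as in Huang and Landon (2019) and von Soosten and Warzel (2019), and the contour argument of Pleijel (1963).
- Rotations that adjust a diagonal without changing the spectrum appear in Bendel and Mickey (1978).

## 2 Proofs

We may assume that the data are standardized. Put $m=n-1$, $y=p/m$, $a=(1-\sqrt y)^2$ and $b=(1+\sqrt y)^2$. Since $\gamma\ne1$, $a$ is bounded away from zero.

Throughout, $\varepsilon$ is a sufficiently small absolute multiple of $\delta$, and $n$ is large. A constant $C$ in the exponent of a power is absolute. Other constants may depend on $\gamma$, $\varepsilon$ and Condition A. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le n^{\varepsilon'}V$ w.o.p. for every $\varepsilon'>0$.

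Identify $e^\perp$ with $\mathbb R^m$, so that $Y$ lies in the space $\mathcal M$ of real $m\times p$ matrices. Give $\mathcal M$ the inner product $\langle A,B\rangle=m\operatorname{tr}A^\top B$, with norm $\|\cdot\|_2$. Gradients, Laplacians and Brownian motions refer to this inner product. Thus a standard Gaussian $G\in\mathcal M$ has independent $N(0,1/m)$ entries. The operator norm is $\|\cdot\|$.

For $A\in\mathcal M$, let $\lambda(A)=(\lambda_1,\dots,\lambda_q)$ list the $q$ largest eigenvalues of $A^\top A$ in decreasing order. A function of $\lambda(A)$ is called *invariant*. Let
$$\mu(d\lambda)=\frac{\sqrt{(b-\lambda)(\lambda-a)}}{2\pi y\lambda}\,1_{[a,b]}(\lambda)\,d\lambda,\qquad \nu_A=\sum_{i\le q}\delta_{\lambda_i}-p\mu .$$
The measure $\nu_A$ has total mass zero. Define $\lambda_i^0\in[a,b]$ by $p\mu([\lambda_i^0,b])=i$, and put
$$\rho(A)^2=m\sum_{i\le q}\Big(\sqrt{\lambda_i}-\sqrt{\lambda_i^0}\Big)^2 .$$
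By the Hoffman–Wielandt inequality, $\rho$ is 1-Lipschitz for $\|\cdot\|_2$.

With $T_k$ the Chebyshev polynomial, set
$$\varphi_k(\lambda)=T_k\Big(\frac{\lambda-1-y}{2\sqrt y}\Big),\qquad c_k(A)=\int\varphi_k\,d\nu_A .$$
Define $\omega(\lambda)\ge0$ by $\cosh\omega(\lambda)=\max\{1,|\lambda-1-y|/(2\sqrt y)\}$, and let $\omega(A)=\max_{i\le q}\omega(\lambda_i)$. The usual bounds on $T_k$ give
$$(1+|\lambda|)\,|\varphi_k^{(j)}(\lambda)|\le C_jk^{2j}e^{k\omega(\lambda)}\quad(j\ge1),\tag{2.1}$$
$$|c_k(A)|\le2qe^{k\omega(A)},\qquad \sum_{i\le q}e^{k\omega(\lambda_i)}\le2c_k(A)+Cn\quad\text{for even }k.\tag{2.2}$$
Since $\lambda\,\mu(d\lambda)$ is a semicircle law,
$$4y\int\lambda\varphi_k'\varphi_l'\,d\mu=k^2\,1_{\{k=l\}}.\tag{2.3}$$

We write the spectral parameter as $z=z(\zeta)=1+y+2\sqrt y\cosh\zeta$, with $\operatorname{Re}\zeta>0$. Fix a small $x_1>0$ such that $|z|$ is bounded away from zero for $\operatorname{Re}\zeta\le2x_1$. The Stieltjes transform $g_0$ of the Marčenko–Pastur law satisfies
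$$zg_0=-1-e^{-\zeta}/\sqrt y,\qquad yzg_0^2+(z+y-1)g_0+1=0.$$
Put $g=p^{-1}\operatorname{tr}(A^\top A-z)^{-1}$ and $h=g-g_0$. For $\operatorname{Re}\zeta>\omega(A)$,
$$\int\log(z-\lambda)\,d\nu_A=-\sum_{k\ge1}\frac2kc_k(A)e^{-k\zeta},\qquad u(\zeta):=p\,z'(\zeta)h=-2\sum_{k\ge1}c_k(A)e^{-k\zeta}.\tag{2.4}$$

The only local law that we quote concerns Gaussian matrices.

**Lemma 2.1** (Bloemendal et al., 2014, Theorems 2.4, 2.5 and 2.10). *Uniformly in $i\le q$, $j\le p$ and $x=\operatorname{Re}\zeta\in[n^{-1/10},x_1]$,*
$$\lambda_i(G)-\lambda_i^0\prec n^{-2/3}\min(i,q+1-i)^{-1/3},\qquad \big[(G^\top G-z)^{-1}\big]_{jj}-g_0\prec x^{-C}n^{-1/2}.$$

It follows that $E\rho(G)^2\prec1$, that $\omega(G)\prec n^{-1/3}$, and that $c_k(G)\prec k^2$ for $k\le n^{1/4}$.

We first compare smooth linear statistics.

**Lemma 2.2.** *There is an absolute integer $L_0$ with the following property. Let $J\ge1$, and let $\psi_1,\psi_2,\dots$ be at most $J$ real functions supported in $[a/2,2b]$, with derivatives of order at most $L_0$ bounded by $J$. If the partial derivatives of $\Phi$ of order at most three are bounded by $J$, then*
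$$\big|E\Phi\big((\operatorname{tr}\psi_k(R_n))_k\big)-E\Phi\big((\operatorname{tr}\psi_k(R_n^G))_k\big)\big|\le CJ^Cn^{-\delta}.$$

*Proof.* Put $\vartheta=n^{-(3+\delta)/2}$. Let $x=(x_1,\dots,x_n)^\top$ be a column of either data matrix, with average $\bar x$, and let $U=\Pi x/|\Pi x|$. The event $\mathcal E=\{|x|^2\ge n/2,\ |\bar x|\le1/2\}$ has probability at least $1-Cn^{-3/2}$. On it, $|\Pi x|^2\ge|x|^2/2\ge n/4$. Using $t^4\le t^{3+\delta}$ on $[0,1]$, and exchangeability on $\mathcal E^c$, we get
$$EU_1^4+E\big(x_1^4/|x|^4\big)\le C\vartheta.$$

The identities $\sum U_i=0$ and $\sum U_i^2=1$ give $EUU^\top=\Pi/m$ and
$$EU_1^2U_2^2=n^{-2}+O(\vartheta/n),\qquad EU_1^2U_2U_3=O(n^{-3}),\qquad EU_1U_2U_3U_4=O(n^{-4}).$$
Group the indices by their pattern of equalities. For symmetric $B,\tilde B$ annihilating $e$, this gives
$$E(U^\top BU)(U^\top\tilde BU)=\alpha_1(\operatorname{tr}B\operatorname{tr}\tilde B+2\operatorname{tr}B\tilde B)+\alpha_2\sum_iB_{ii}\tilde B_{ii},\tag{2.5}$$
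where
$$\alpha_1=EU_1^2U_2^2-2EU_1^2U_2U_3+EU_1U_2U_3U_4=n^{-2}+O(\vartheta/n),\qquad\alpha_2=O(\vartheta).$$
In particular, $E|v^\top U|^4\le C\vartheta|v|^4$ for every vector $v$.

Suppose also that $\operatorname{tr}B=0$. Split $U^\top BU=x^\top Bx/|\Pi x|^2$ into its diagonal and off-diagonal parts. Burkholder's inequality, applied twice, gives
$$E\Big|\sum_{i\ne k}B_{ik}x_ix_k\Big|^3\le Cn^{3/2}\|B\|^3.$$
The variable $\sum B_{ii}x_i^2/|x|^2$ is bounded by $\|B\|$. By exchangeability its second moment is at most $C\vartheta\sum|B_{ii}|^2$. Hence
$$E|U^\top BU|^3\le Cn^{-3/2}\|B\|^3+C\vartheta\|B\|\sum_i|B_{ii}|^2.\tag{2.6}$$

Now replace the columns of $Y$ by those of $Y^G$, one at a time. At step $j$, let $\Gamma(z)$ be the resolvent on $e^\perp$ of the sum of the projections onto the other columns, extended by $\Gamma e=0$. Put $\eta=|\operatorname{Im}z|$. Let $B$ denote either $\Gamma-(\operatorname{tr}\Gamma)\Pi/m$ or $\Gamma^2-(\operatorname{tr}\Gamma^2)\Pi/m$.

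Invariance under row permutations gives $EB_{11}=0$. Removing a further column $Y_l$ changes $\operatorname{tr}\Gamma$ by at most $1/\eta$. It changes $\Gamma_{11}$ by at most $C\eta^{-1}|v^\top Y_l|^2$, where $v$ is independent of $Y_l$ and $|v|\le1/\eta$. The Efron–Stein inequality, with Cauchy's formula for $\Gamma^2$, yields for bounded $z$
$$E\sum_i|B_{ii}|^2\le C\eta^{-C}n^2\vartheta.\tag{2.7}$$

By the Helffer–Sjöstrand formula, $\psi_k(\lambda)=\operatorname{Re}\int\Omega_k(z)(\lambda-z)^{-1}d^2z$, where $\Omega_k$ has bounded support and $|\Omega_k|\le CJ\eta^{L_0-1}$. With $U$ as column $j$, the $k$th statistic is the value at $\Xi=UU^\top$ of
$$\operatorname{Re}\int\Omega_k(z)\Big(\operatorname{tr}\Gamma-\frac{\operatorname{tr}\Gamma^2\Xi}{1+\operatorname{tr}\Gamma\Xi}\Big)d^2z .$$
For nonnegative definite $\Xi$ we have $|1+\operatorname{tr}\Gamma\Xi|\ge\eta/|z|$.

Expand $\Phi$ to second order along the segment from $\Pi/m$ to $UU^\top$. The term of order $l$ is an integral of products of $l$ forms $U^\top BU$. Its coefficients are bounded by $CJ^C$ times negative powers of the $\eta$'s, which the $\Omega_k$ absorb if $L_0$ is large. For $l\le2$ the coefficients are independent of $U$.

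The linear term has mean zero. By (2.5) and (2.7), the means of the two quadratic terms differ by at most $CJ^C(\vartheta+n^2\vartheta^2)$. By (2.6) and (2.7), the remainders have mean at most $CJ^C(n^{-3/2}+n^2\vartheta^2)$. Both bounds are $O(J^Cn^{-1-\delta})$. Summing over $j$ finishes the proof. $\square$

Let $\mathcal G_K=\{A:\omega(A)\le1/K,\ \max_{k\le K}|c_k(A)|\le K^3\}$.

**Lemma 2.3.** *Let $n^\varepsilon\le K\le n^{c_0}$, where $c_0$ is a small absolute constant, and let $\alpha=1+O_\prec(1/n)$ be random.*

(i) *$P(\alpha Y\notin\mathcal G_K)\le K^Cn^{-\delta}$.*

(ii) *For $3\le k\le K$, $\ \big|E[c_k(\alpha Y);\alpha Y\in\mathcal G_K]-E[c_k(G);G\in\mathcal G_K]\big|\le K^Cn^{-\delta}$.*

(iii) *If $\Phi$ and its partial derivatives of order at most three are bounded by $K^4$, then*
$$\big|E\Phi\big((c_k(Y))_{k\le K}\big)-E\Phi\big((c_k(Y^G))_{k\le K}\big)\big|\le K^Cn^{-\delta}.$$

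*Proof.* Write $G=Y^G(I+\Delta)^{1/2}$ with $\Delta$ diagonal. The $\Delta_{jj}$ are independent and centered, are independent of $Y^G$, and have $l$th absolute moments $O(n^{-l/2})$. Thus $\|R_n^G-G^\top G\|\prec n^{-1/2}$ and $\omega(Y^G)\prec n^{-1/4}$.

On $\operatorname{Re}\zeta=1/K$, put $B=R_n^G(R_n^G-z)^{-1}$ and $\beta=-e^{-\zeta}/\sqrt y$. By Lemma 2.1, $\|B\|\prec K^2$ and $B_{jj}-\beta\prec K^Cn^{-1/2}$. Moment bounds for linear and quadratic forms in the $\Delta_{jj}$, conditionally on $B$, give
$$\log\frac{\det(G^\top G-z)}{\det(R_n^G-z)}=\operatorname{tr}\log(I+B\Delta)=\beta\operatorname{tr}\Delta-\tfrac12\beta^2\operatorname{tr}\Delta^2+O_\prec(K^Cn^{-1/2}).$$
Both traces on the right are $O_\prec(1)$. Taking Fourier coefficients and using (2.4), we obtain
$$c_k(Y^G)\prec K^2\quad(k\le K),\qquad c_k(Y^G)-c_k(G)\prec K^Cn^{-1/2}\quad(3\le k\le K).\tag{2.8}$$

Take a smooth cutoff $0\le\chi\le1$ equal to 1 on $\{\omega\le1/(4K)\}$ and supported in $\{\omega\le1/(2K)\}$. Then $\operatorname{tr}\chi(R_n^G)=q$ w.o.p., while $\operatorname{tr}\chi(R_n)>q-1$ forces $\omega(Y)\le1/(2K)$. By Lemma 2.2, the last inequality holds with probability at least $1-K^Cn^{-\delta}$.

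On this event, each $\varphi_k$ may be multiplied by a cutoff supported in $\{\omega\le1/K\}$ without changing $c_k(Y)$. Lemma 2.2 now gives (iii). Apply (iii) to smooth cutoffs and truncations of the $c_k$, and use (2.8). This gives (ii) for $\alpha=1$. It also gives $\max_{k\le K}|c_k(Y)|\le K^3/2$ with probability at least $1-K^Cn^{-\delta}$.

When these bounds on $\omega(Y)$ and $c_k(Y)$ hold, Taylor's formula and the Chebyshev expansion of $\lambda\varphi_k'$ give
$$c_k(\alpha Y)-c_k(Y)=(\alpha^2-1)\,p\int\lambda\varphi_k'\,d\mu+O_\prec(K^C/n).$$
The first term is $O_\prec(1)$ for $k=1$, and it vanishes for $k\ge2$ by (2.3). This proves (i) and (ii). $\square$

Let $P_\tau F(A)=EF\big(e^{-\tau/2}A+\sqrt{1-e^{-\tau}}\,G\big)$ be the Ornstein–Uhlenbeck semigroup. It preserves invariance. If $|F|\le1$, then $P_\tau F$ is $\tau^{-1/2}$-Lipschitz.

**Lemma 2.4.** *Let $F$ be invariant with $|F|\le1$. Let $0<\tau\le1$, $r\ge n^\varepsilon$ and $\rho(A),\rho(\tilde A)\le r$.*

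(i) *For $\tau'\ge\tau$, $\ |P_{\tau'}F(A)-P_\tau F(A)|\le Cr\sqrt{\tau'-\tau}/\tau$.*

(ii) *If $rK^7\le n^{1/4}$ and $\mathbf c=(c_1,\dots,c_K)$, then*
$$|P_\tau F(A)-P_\tau F(\tilde A)|\le2\tau^{-1/2}|\mathbf c(A)-\mathbf c(\tilde A)|+C\exp\big(Cr^2/\tau-K\tau/2\big).$$

*Proof.* (i) Multiply $A$ on both sides by independent Haar orthogonal matrices, and let $\pi_v$ be the law at time $v$ of the process started there. By aligning singular vectors, $\pi_0$ can be coupled with $G$ at mean squared distance at most $4r^2$. Convexity of relative entropy then bounds the entropy of $\pi_v$ relative to $G$ by $2r^2/v$.

The derivative of this entropy is $-I_v/2$, where the relative Fisher information $I_v$ is nonincreasing. Hence $I_\tau\le16r^2/\tau^2$. Integration by parts gives
$$\Big|\frac d{dv}\int P_vF\,d\pi_\tau\Big|\le\tfrac12\sqrt{I_\tau/v}.$$
Integrating over $v\le\tau'-\tau$ proves (i).

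(ii) Let $F_0$ be the projection of $F$ onto the Hermite polynomials of degree at most $2K$. Then $P_\tau F_0$ is an invariant polynomial. It is therefore a symmetric polynomial of degree at most $K$ in $\lambda_1,\dots,\lambda_q$, and so a function of $\mathbf c$. The function $F_1=P_{\tau/2}(F-F_0)$ is invariant, and $EF_1(G)^2\le e^{-K\tau}$.

A Gaussian shift and the Cauchy–Schwarz inequality give, for all $A_1,A_2$,
$$|P_{\tau/2}F_1(A_1)|^2\le P_{\tau/2}(F_1^2)(A_2)\,\exp\big(2\|A_1-A_2\|_2^2/\tau\big).$$
By invariance, the distance may be replaced by $\rho(A_1)+\rho(A_2)$. Integrate $A_2$ over $\{\rho\le r\}$, which has Gaussian measure at least $1/2$. We obtain
$$|P_\tau F-P_\tau F_0|\le C\exp(Cr^2/\tau-K\tau/2)\qquad\text{on }\{\rho\le2r\}.\tag{2.9}$$

We may assume that $|\mathbf c(A)-\mathbf c(\tilde A)|\le1$. Regard $\mathbf c$ as a function of the coordinates $\sqrt{m\lambda_i}$. At a unit vector $w\in\mathbb R^K$, the Gram form of its gradients is
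$$\frac4m\sum_i\lambda_i\Big(\sum_kw_k\varphi_k'(\lambda_i)\Big)^2.$$
On $\{\rho\le2r\}$ we have $\omega\le1/K$ and $\sum|\lambda_i-\lambda_i^0|\le Cr$. By (2.1) and (2.3), the form equals $\sum k^2w_k^2+O(rK^7/n)$, which is at least $1/2$.

Using the pseudoinverse of the differential, lift the segment from $\mathbf c(A)$ to $\mathbf c(\tilde A)$ to a path of singular values starting at $A$. Its length is at most $\sqrt2\,|\mathbf c(A)-\mathbf c(\tilde A)|$, so it stays in $\{\rho\le2r\}$. At its endpoint, $P_\tau F_0$ has the same value as at $\tilde A$. Now use (2.9) and the Lipschitz bound for $P_\tau F$. $\square$

The next three lemmas produce the Gaussian noise. Put $s=n^{-\varepsilon}$.

**Lemma 2.5.** *There is a coupling in which $X=M+\sqrt s\,W$ with probability at least $1-1/n$. Here $W$ has independent standard normal entries and is independent of $M$. The entries of $M$ are independent, are identically distributed within each column, and have densities bounded by $C$.*

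*Proof.* For $f=f_j$, put $f_{[v]}=\sum_{k\le L}(-v/2)^kf^{(2k)}/k!$. The derivatives of $f$ vanish almost everywhere on $\{f=0\}$, so Condition A bounds their $L^1$ norms. Differentiating $f_{[v]}*N(0,v)$ in $v$ gives
$$\|f_{[s]}*N(0,s)-f\|_{L^1}\le Cs^{L+1}.$$
The integral of $|f_{[s]}|$ over $\{|f_{[s]}-f|>f/2\}$ is at most $C\int|f_{[s]}/f-1|^{L+1}f\le Cs^{L+1}$. Set $f_{[s]}$ equal to zero on that set and normalize. The result is a probability density bounded by $2f\le2\int|f'|$. Use it for column $j$ of $M$, with $L$ so large that $Cnp\,s^{L+1}\le1/n$. $\square$

Call a linear map between matrix spaces *admissible* if both it and its transpose, for the pairing $\operatorname{tr}A^\top B$, are bounded by a constant from operator norm to operator norm.

**Lemma 2.6.** *Let $\Theta$ be a holomorphic map from a ball $\{\|V\|<c\}$ in the complexification of $\mathcal M$ into that space. Suppose that $\Theta$ is real on real matrices, that $\|\Theta\|\le C$, that $D\Theta(V)$ is admissible uniformly in $V$, and that $D\Theta(0)$ has an admissible inverse. Then $\Theta(\sqrt s\,G)$ is within $C/n$ in total variation of $Z'+sG$, for some $Z'$ independent of $G$.*

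*Proof.* Since $\|\sqrt s\,G\|\le C\sqrt s$ w.o.p., the values given to $\Theta$ off the ball are immaterial. By Cauchy's estimates and the contraction principle, $\Theta$ is injective on a smaller ball, where $D\Theta^{-1}$ is admissible. It has a holomorphic inverse on a ball of constant radius $c_1$ about $N=\Theta(0)$.

Apart from an exponentially unlikely event, $Z=\Theta(\sqrt s\,G)$ has a density $e^{\psi_0}$ on the real part of this ball. With $V=\Theta^{-1}(Z)$,
$$\nabla\psi_0(Z)=-\big(D\Theta(V)^\top\big)^{-1}\big(V/s+\nabla\log|\det D\Theta(V)|\big).$$
The trace of an operator $\mathcal T$ on $\mathcal M$ is $E\langle G,\mathcal TG\rangle$. Together with the symmetry of $D^2\Theta$, this gives
$$\nabla\log|\det D\Theta(V)|=E\Big[\frac d{d\beta}\Big|_{\beta=0}D\Theta(V+\beta G)^\top\big(D\Theta(V)^\top\big)^{-1}G\Big].$$
Since $E\|G\|^2\le C$, the map $s\nabla\psi_0$ has a holomorphic extension bounded in operator norm.

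We now solve the backward heat equation approximately. Define
$$(k+1)\psi_{k+1}=-\tfrac12\Big(\Delta\psi_k+\sum_{i+j=k}\langle\nabla\psi_i,\nabla\psi_j\rangle\Big).$$
The fields $\beta_k=s^{k+1}\nabla\psi_k$ satisfy
$$(k+1)\beta_{k+1}=-\frac s2\,E\,D^2\beta_k[G,G]-\sum_{i+j=k}D\beta_i[\beta_j].$$
By Cauchy's estimates on shrinking balls, $\beta_k$ and $D\beta_k$ are bounded by a constant $C_k$ on $\mathcal U=\{\|Z-N\|\le c_1/2\}$.

Put $t=s^2$ and $\Psi_v=\sum_{k\le L}v^k\psi_k$ for $0\le v\le t$. On $\mathcal U$ we have $\|\nabla\Psi_v\|\le C/s$. Since $|\langle A,B\rangle|\le n^2\|A\|\|B\|$, we also have
$$\Big|\partial_v\Psi_v+\tfrac12\Delta\Psi_v+\tfrac12\|\nabla\Psi_v\|_2^2\Big|\le Cn^2s^{L-2}\le1/n\tag{2.10}$$
for a large fixed $L$.

Start the diffusion $dZ_v=\nabla\Psi_v(Z_v)\,dv+dW_v$ from $Z_0=Z$, where $W_v$ is Brownian motion in $\mathcal M$. Kill it on leaving $\mathcal U$. The event
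$$\mathcal E=\Big\{\|Z_t-N\|\le c_1/4,\ \sup_{v\le t}\|Z_{t-v}-Z_t\|\le c_1/4\Big\}$$
holds w.o.p. Compare the law of the path with Brownian motion started from Lebesgue measure. By Girsanov's theorem, Itô's formula and (2.10), its density on $\mathcal E$ is
$$\exp\Big(\Psi_0(Z_0)+\int_0^t\langle\nabla\Psi_v,dZ_v\rangle-\frac12\int_0^t\|\nabla\Psi_v\|_2^2\,dv\Big)=e^{\Psi_t(Z_t)}\big(1+O(1/n)\big).$$

The reference measure is invariant under time reversal. Under it, $Z_t$ has Lebesgue measure and $(Z_{t-v}-Z_t)_v$ is an independent Brownian motion. The event $\mathcal E$ is a product set in these two variables. Hence their actual joint law is within $C/n$ of the product of a probability measure and Wiener measure. As $Z=Z_t+(Z_0-Z_t)$ and $\sqrt t=s$, the lemma follows. $\square$

**Lemma 2.7.** *There are a random $\alpha=1+O_\prec(1/n)$, defined jointly with $Y$, and a random $Z'$ independent of $G$, such that $\lambda(\alpha Y)$ and $\lambda(Z'+sG)$ are within $Cn^{-\delta}$ in total variation.*

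*Proof.* Use the coupling of Lemma 2.5 and put $d_j=|\Pi M_j|/\sqrt m$. Call column $j$ *light* if $d_j\in[1/2,2]$, and *heavy* otherwise. The von Bahr–Esseen inequality gives $E|\sum_i(x_{ij}^2-1)|^{(3+\delta)/2}\le Cn$. Together with the third moment bound for the column average, it shows that a column is heavy with probability at most $Cn^{-(1+\delta)/2}$. Thus the number of heavy columns has second moment at most $Cn^{1-\delta}$.

Put $N_j=\Pi M_j/|\Pi M_j|$ for light $j$ and $N_j=Y_j$ for heavy $j$. Let $N_l$ and $N_h$ be the corresponding blocks of $N$, and let $H=N^\top N$. For light $j$ put $V_j=\sqrt{s/m}\,\Pi W_j$. For heavy $j$, let $V_j$ be a new independent vector with the same law. Conditionally on $M$ and the heavy columns, $V$ is distributed as $\sqrt s\,G$, and $Y=Y(V)$, where
$$Y_j(V)=\frac{N_j+V_j/d_j}{|N_j+V_j/d_j|}\quad(j\text{ light}),\qquad Y_j(V)=N_j\quad(j\text{ heavy}).$$

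We claim that, with probability at least $1-Cn^{-\delta}$, at least half of the columns are light and
$$\|N\|\le C,\qquad\sum_{i\text{ light},\ i\ne j,k}\min(H_{ji}^2,H_{ki}^2)\ge c\quad\text{for all }j,k,\tag{2.11}$$
$$N_h^\top N_h\ge I/2,\qquad\Gamma:=N_h^\top N_lN_l^\top N_h\ge cI/2.\tag{2.12}$$

Lemma 2.2 with a fixed cutoff bounds $\|Y\|$ with the required probability, and $\|N\|\le C(\|Y\|+\|V\|)$ when $\|V\|\le1$. For the sum, we use the following fact (Rudelson and Vershynin, 2015, Theorem 1.2): if independent variables have densities bounded by $C$, any linear combination with a unit coefficient vector has density bounded by $\sqrt2\,C$. Given columns $j$ and $k$, each other column $i$ is therefore light and has $\min(H_{ji}^2,H_{ki}^2)\ge c'/n$ with probability at least $1/2$, independently in $i$. Hoeffding's inequality proves (2.11).

Given the set of heavy indices, the $N_j$ are independent and have exchangeable coordinates in $\mathbb R^n$, so $EN_jN_j^\top=\Pi/m$. For distinct heavy $j,k$ it follows that
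$$EH_{jk}^2=1/m,\qquad E\Gamma_{jk}^2=m^{-2}E\operatorname{tr}(N_lN_l^\top)^2\le C/n.$$
The off-diagonal parts of the two matrices in (2.12) thus have expected squared Frobenius norm $O(n^{-\delta})$. Their diagonal entries are 1 and at least $c$, respectively. This proves the claim.

Condition on $M$ and the heavy columns, and assume the claimed bounds. We define three antisymmetric matrices, each linear in $V$. Let $A_1$ be the $p\times p$ matrix with zero diagonal blocks and light–heavy block
$$Q=N_l^\top N_h\Gamma^{-1}N_h^\top V_h.$$
Then $U=V_h-N_lQ$ satisfies $N_h^\top U=0$. With $N_h^+=(N_h^\top N_h)^{-1}N_h^\top$, put $B=UN_h^+-(UN_h^+)^\top$. By construction,
$$(BN+NA_1)_h=V_h.\tag{2.13}$$
If there is no heavy column, take $A_1=0$ and $B=0$.

Next let $r_j=N_j^\top V_j$ for light $j$, and let $\bar r$ be the average of these numbers. Let $A_2$ have entries $(r_j-r_k)H_{jk}$ on the light block and zeros elsewhere. Set
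$$\Theta(V)=e^{\bar r}\,e^{B}\,Y(V)\,e^{A_1+A_2}.$$
Then $\lambda(\Theta(V))=\lambda(\alpha Y)$, where $\alpha=e^{\bar r}=1+O_\prec(1/n)$.

We check the hypotheses of Lemma 2.6. The following operations are admissible: multiplication by a bounded matrix, transposition, taking the diagonal, and averaging the diagonal over a fixed positive fraction of the indices. The map $\Theta$ is built from these by products and convergent power series. Hence it is bounded and holomorphic on a small ball, with admissible differential.

It remains to solve $D\Theta(0)V=F$ by admissible operations. The equation is
$$\bar rN+BN+NA_1+NA_2+V^\circ=F,$$
where $V_j^\circ=(V_j-r_jN_j)/d_j$ for light $j$ and $V_j^\circ=0$ for heavy $j$. Taking the inner product with $N$ gives $\bar r=p^{-1}\operatorname{tr}N^\top F$. By (2.13), $V_h=F_h-\bar rN_h$, which determines $B$ and $A_1$. The component of each light column along $N_j$ then determines
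$$(\mathcal Lr)_j:=\sum_{k\text{ light}}H_{jk}^2(r_j-r_k)=-N_j^\top(NA_2)_j.$$
If a real vector $r$ attains its maximum at $j$ and its minimum at $k$, then (2.11) gives
$$(\mathcal Lr)_j-(\mathcal Lr)_k\ge c\,(r_j-r_k).$$
So the symmetric operator $\mathcal L$ has an inverse on vectors of mean zero that is bounded in the maximum norm. This inverse is admissible as a map on diagonal matrices. It recovers $r$, after which the equation gives $V^\circ$ and hence $V$.

Apply Lemma 2.6 and average over the conditioning. On the exceptional event take $\alpha=1$ and $Z'=0$. $\square$

We next study the process $dA_v=-\frac12A_v\,dv+dW_v$ in $\mathcal M$, whose semigroup is $P_v$. Put
$$\varphi^\sharp(\lambda,\lambda')=\frac{\lambda\varphi'(\lambda)-\lambda'\varphi'(\lambda')}{\lambda-\lambda'},$$
extended by continuity to $\lambda=\lambda'$. Itô's formula, with sums over all $p$ eigenvalues, gives
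$$d\operatorname{tr}\varphi(A_v^\top A_v)=\Big\{\sum_i(1-y-\lambda_i)\varphi'(\lambda_i)+\frac1m\sum_{i,j}\varphi^\sharp(\lambda_i,\lambda_j)+\frac1m\sum_i\lambda_i\varphi''(\lambda_i)\Big\}dv+d\mathcal N.$$
Here $\mathcal N$ is a martingale whose quadratic variation has rate $(4/m)\sum\lambda_i|\varphi'(\lambda_i)|^2$.

For $\varphi=(\lambda-z)^{-1}$, the first two terms add up to $p\,\partial_z\{(z+y-1)g+yzg^2\}$. Since $z+y-1+2yzg_0=z'(\zeta)$, the function $u=pz'h$ satisfies
$$du=\Big\{\partial_\zeta u+yu\big(2\partial_z(zh)-h\big)+\frac{2z'}m\sum_i\frac{\lambda_i}{(\lambda_i-z)^3}\Big\}dv+z'\,d\mathcal N.\tag{2.14}$$
By (2.4), the linear term $\partial_\zeta u$ corresponds to $-kc_k$ when $\varphi=\varphi_k$. Therefore
$$dc_k=\Big\{-kc_k+\frac1m\iint\varphi_k^\sharp\,d\nu\,d\nu+\frac1m\sum_i\lambda_i\varphi_k''(\lambda_i)\Big\}dv+d\mathcal N_k.\tag{2.15}$$

The polynomials $\varphi_k^\sharp$ and $\lambda\varphi_k''$ have degree less than $k$, and their Chebyshev coefficients are $O(k^4)$. So the drift in (2.15) equals $-kc_k+kb_k+E_k$, where $kb_k=y\int\lambda\varphi_k''\,d\mu=O(k^4)$ is deterministic and
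$$|E_k|\le\frac{Ck^4}n\Big(\sum_{i+j<k}|c_ic_j|+\sum_{j<k}|c_j|\Big).\tag{2.16}$$

In the next two lemmas, $0<x_*\le n^{-\varepsilon}$, $0<w\le n^{-\varepsilon}$ and $x_*^{-6}\le\Lambda\le n^{1/100}$.

**Lemma 2.8.** *For $0\le v\le w$, put $\tilde c_k(v)=e^{-k(w-v+x_*)}c_k(A_v)$ and $S(v)=\sum_{k\ge1}|\tilde c_k(v)|$. For any initial law, the following implications hold w.o.p.*

(i) *If $S(0)\le\Lambda$, then $S<2\Lambda$ on $[0,w]$ and $\omega(A_w)\le x_*$.*

(ii) *If $S(w)\le\Lambda/2$, then $S(0)\le\Lambda$.*

*Proof.* Suppose that $S(v)\le2\Lambda$, and put $d=w-v+x_*-\omega(A_v)$. For even $k$, (2.2) gives $\tilde c_k\ge\frac12e^{-kd}-Cne^{-kx_*}$. Summing over even $k\in[\Lambda,100\Lambda]$ shows that $d\ge1/(100\Lambda)$. By (2.2) again, the terms with $k>\Lambda^2$ contribute $o(1)$ to $S$, and $S$ is continuous at $v$.

While $S\le2\Lambda$, (2.16) bounds the drift of $\tilde c_k$ by $Ck^4(e^{-kx_*}+\Lambda^2/n)$. By (2.1), and (2.2) with index $2k$, its quadratic variation has rate at most $Ck^4(e^{-2kx_*}+\Lambda/n)$.

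Let $v_0$ be the first time at which $S\le\Lambda$. If there is such a time it is attained, since $S$ is lower semicontinuous. Apply the exponential martingale inequality and sum over $k\le\Lambda^2$. From $v_0$ until $S$ reaches $2\Lambda$, the change in $S$ is
$$O_\prec\big(x_*^{-5}+\Lambda^{12}/n+\Lambda^7/\sqrt n\big),$$
which is at most $\Lambda/4$ w.o.p. Hence $|S-S(v_0)|\le\Lambda/4$ on all of $[v_0,w]$. This proves (i). If $v_0>0$, then $S(v_0)=\Lambda$ and so $S(w)\ge3\Lambda/4$. This proves (ii). $\square$

**Lemma 2.9.** *If $A_0$ is deterministic and $2\sum_k|c_k(A_0)|e^{-kw}\le\Lambda$, then $\rho(A_{w+4x_*})\le\Lambda^{11}$ with probability at least $1-C/n$.*

*Proof.* Put $w_1=w+4x_*$. We bound in turn the resolvent, the counting function and the extreme eigenvalues.

(a) Write $\zeta=x+i\theta$ with $0<\theta<\pi$. Put $\sigma=\sin\theta$, $\eta=\operatorname{Im}z$ and $\Upsilon=x^{-1}+\sigma^{-1}$. For $x\le2x_1$,
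$$\eta\asymp x\sigma,\qquad|z'|\asymp x+\sigma,\qquad|z|\asymp1,\qquad\operatorname{Im}g_0+\operatorname{Im}(zg_0)\le C\sigma.$$
For $v\le w_1$, let
$$\mathcal D_v=\{\zeta:\ \sigma\ge n^{-1/3},\ nx\sigma^2\ge\Lambda^4,\ w-v\le x\le x_1+w_1-v\}.$$
We show that, w.o.p.,
$$|u_v|\le\Lambda^2\Upsilon\quad\text{on }\mathcal D_v\text{ for all }v\le w_1.\tag{2.17}$$
By (2.2), the hypothesis implies $\omega(A_0)<w$. So $|u_0|\le\Lambda$ on $\mathcal D_0$ by (2.4).

Stop the process when equality first occurs in (2.17). Until then, on $\mathcal D_v$,
$$|h|\le\frac{C\Lambda^2}{n\eta}\le\frac{C\sigma}{\Lambda^2},\qquad\frac1p\sum_i\frac{\lambda_i}{|\lambda_i-z|^2}=\frac{\operatorname{Im}(zg)}\eta\le\frac Cx.\tag{2.18}$$
The second bound and its analogue for $g_0$ give $|\partial_z^2(zh)|\le C/(x\eta)$ within distance $\eta/2$ of $z$.

Every nonempty horizontal section of $\mathcal D_v$ is an interval containing $[x_1/2,x_1]$. It therefore contains a point whose image is at distance of order $\eta/\Lambda$ from $z$. Taylor's formula between the two points yields
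$$|\partial_z(zh)|\le C\frac{\sigma/\Lambda^2}{\eta/\Lambda}+C\frac{\eta/\Lambda}{x\eta}\le\frac C{\Lambda x}.$$
Consequently the last two drift terms of (2.14) are $O(\Lambda\Upsilon/x)$, and the quadratic variation has rate $O(\Upsilon^2/x)$.

For $\zeta\in\mathcal D_v$, the path $v'\mapsto\zeta+v-v'$ lies in $\mathcal D_{v'}$ for $v'\le v$. Along it the term $\partial_\zeta u$ cancels. Integration and the exponential martingale inequality give, w.o.p.,
$$|u_v(\zeta)|\le C\Lambda\Upsilon\log n$$
up to the stopping time, simultaneously on any grid of polynomial size. Since $\eta\ge c/n$, the resolvent is Lipschitz in $\zeta$ and $A_v$ with polynomial constants. Hölder continuity of $A_v$ then extends the bound off the grid. It is strictly better than (2.17), so the process is not stopped.

(b) Let $w\le v\le w_1$. On the vertical line above a point $E\in[a,b]$ we have $\sigma\ge\tanh x$, and $x$ and $\sigma$ are nondecreasing in $\eta$. Let $\eta_E$ be the height at which $nx\sigma^2=\Lambda^4$. The part of the line from $\eta_E$ up to the ellipse $x=x_1$ corresponds to points of $\mathcal D_v$.

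If $E<E'$ in $[a,b]$ are not eigenvalues, then $|\nu((E,E'))|=\pi^{-1}|\operatorname{Im}\int ph\,dz|$. The contour consists of the two vertical segments and the arc of the ellipse between them. By (2.18), the part above the heights $\eta_E$ and $\eta_{E'}$ contributes $O(\Lambda^2\log n)$.

For the remaining part, use the elementary inequality
$$\Big|\arctan\frac\eta d-\frac{\eta d}{d^2+\eta^2}\Big|\le\frac{C\eta^2}{d^2+\eta^2}\qquad(d\ne0).$$
It gives
$$p\Big|\int_0^{\eta_E}\operatorname{Re}h(E+i\eta)\,d\eta\Big|\le Cp\,\eta_E\big(|h|+\operatorname{Im}g+\operatorname{Im}g_0\big)(E+i\eta_E)\le C\Lambda^4.$$
Thus, w.o.p., with $\ell=C\Lambda^4$,
$$|\nu_{A_v}(I)|\le\ell\quad\text{for all intervals }I\subset[a,b]\text{ and all }v\in[w,w_1].\tag{2.19}$$
In particular, at most $\ell$ of $\lambda_1,\dots,\lambda_q$ lie outside $[a,b]$.

(c) Choose an even $k\asymp n^{1/4}/\ell$ and put $\Sigma=\sum_{i\le q}e^{k\omega(\lambda_i)}$. We estimate the drift in (2.15) while (2.19) holds. Split $\nu$ into its parts inside and outside $[a,b]$. The inside–inside part of the double integral contributes $O(k^4n)=O(n^2)$.

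For $\lambda$ outside, $\varphi_k^\sharp(\lambda,\cdot)$ has degree less than $k$ and is bounded on $[a,b]$ by $Ck^4e^{k\omega(\lambda)}$. Its total variation there is therefore at most $Ck^5e^{k\omega(\lambda)}$. By (2.19), the mixed part contributes $O(\ell k^5\Sigma/n)$. The outside–outside part and the last drift term are $O(\ell k^4\Sigma/n)$. Since $\ell k^4/n\to0$, (2.2) shows that the drift of $c_k$ is at most $-kc_k/2+Cn^2$.

By Lemma 2.8(i), $\omega(A_w)\le x_*$ w.o.p., and then $c_k(A_w)\le2qe^{kx_*}$. Apply Itô's formula to the nonnegative process $e^{k(v-w)/2}(c_k+Cn)$, stopped when (2.19) fails. As $w_1-w=4x_*$, the expectation of $\Sigma(w_1)$ over an event of overwhelming probability is at most $Cn^2$.

So $\Sigma(w_1)\le n^3$ with probability at least $1-C/n$. In that case $\omega(A_{w_1})\le3k^{-1}\log n$, and every $\lambda_i$ is within $C(\ell\log n)^2n^{-1/2}$ of $[a,b]$.

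Finally put $\hat\imath=\min(i,q+1-i)$. For $\hat\imath>C\ell$, (2.19) gives $|\lambda_i-\lambda_i^0|\le C\ell n^{-2/3}\hat\imath^{-1/3}$. For the other $O(\ell)$ indices, (2.19) and (c) give $|\lambda_i-\lambda_i^0|\le C(\ell\log n)^2n^{-1/2}$. Hence $\rho(A_{w_1})^2\le C\ell^5\log^4n\le\Lambda^{22}$. $\square$

We now verify the hypothesis of Lemma 2.9 for the matrix found in Lemma 2.7.

**Lemma 2.10.** *Let $r=n^{3300\varepsilon}$, and let $\alpha$ be as in Lemma 2.7. There are a time $t_1\in[1/r,1]$ and a random matrix $A$ with $P(\rho(A)>r)\le3n^{-\delta/4}$ such that, for all invariant $F$ with $|F|\le1$,*
$$|EF(\alpha Y)-EP_{t_1}F(A)|\le Cn^{-\delta}.$$

*Proof.* Put $T=-\log(1-s^2)\asymp n^{-2\varepsilon}$ and start the process from $A_0=e^{T/2}Z'$. By Lemma 2.7, $\lambda(A_T)$ is within $Cn^{-\delta}$ of $\lambda(\alpha Y)$ in total variation. Set
$$\kappa=\varepsilon\delta,\qquad x_*=\kappa T/4,\qquad K=\lceil x_*^{-2}\rceil,\qquad\Lambda_0=K^5.$$

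Apply Lemma 2.8 with $w=T$ and $\Lambda=\Lambda_0$. If $A_T\in\mathcal G_K$, then $S(T)\le2K^4$ by (2.2). By Lemmas 2.3(i) and 2.8(ii), the event
$$\mathcal A=\Big\{\sum_k|c_k(A_0)|e^{-k(T+x_*)}\le\Lambda_0\Big\}$$
has probability at least $1-K^Cn^{-\delta}$.

This still allows $A_0$ to have an outlier that reaches $[a,b]$ just at time $T$. We exclude it by computing a mean. Let $k$ be the least even integer exceeding $4T^{-1}\log n$. Then $3\le k\le K$, $e^{-kT}\le n^{-4}$ and $e^{kx_*}\le K$.

On $\mathcal A$, stop the process if $S$ reaches $2\Lambda_0$. By Lemma 2.8(i), w.o.p. this does not happen. Integrate (2.15), use (2.16), and take expectations. Since $|c_k(A_T)|\le K^C$ both on $\{A_T\in\mathcal G_K\}$ and on the unstopped part of $\mathcal A$, we obtain
$$E[c_k(A_T);A_T\in\mathcal G_K]=E[e^{-kT}c_k(A_0);\mathcal A]+b_k+O(K^Cn^{-\delta}).$$
The same computation applies to the stationary process. There the first term on the right is $O(1/n)$, so $E[c_k(G);G\in\mathcal G_K]=b_k+O(K^Cn^{-\delta})$. Lemma 2.3(ii) now gives
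$$E[e^{-kT}c_k(A_0);\mathcal A]=O(K^Cn^{-\delta}).$$

Since $k$ is even, (2.2) implies $E[e^{-k(T-\omega(A_0))};\mathcal A]\le n^{-\delta/2}$ when $\varepsilon/\delta$ is small. By Markov's inequality, with probability at least $1-2n^{-\delta/4}$ the event $\mathcal A$ occurs and
$$\omega(A_0)\le(1-\delta/20)T.\tag{2.20}$$

Put $w=(1-2\kappa)T$, and split the sum $\sum_j|c_j(A_0)|e^{-jw}$ at $j=80(\delta T)^{-1}\log n$. On $\mathcal A$, the lower part is at most $\Lambda_0n^{240\varepsilon}$, because $T+x_*-w\le3\kappa T$. Under (2.20), the $j$th term is at most $2qe^{-j\delta T/40}$, so the upper part is at most 1.

Thus Lemma 2.9 applies conditionally on $A_0$, with $\Lambda=n^{300\varepsilon}$. Take $A=A_{(1-\kappa)T}$ and $t_1=\kappa T$, and use the Markov property. $\square$

**Proof of Theorem 1.1.** Given a Borel set $\mathcal B$, let $F(A)$ be the indicator that $p\lambda(A)/\sum_i\lambda_i(A)$ lies in $\mathcal B$, with $F(0)=0$. This function is invariant and is unchanged when $A$ is multiplied by a positive scalar. Since $\operatorname{tr}R_n=p$, we have $EF(Y)=P(\operatorname{spec}(R_n)\in\mathcal B)$.

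Take $r$, $\alpha$, $A$ and $t_1$ from Lemma 2.10, and put $\tau=r^{-6}$. Apply that lemma to $F$ and to $P_\tau F$. By Lemma 2.4(i),
$$|EF(Y)-EP_\tau F(\alpha Y)|\le Cr\sqrt\tau/t_1+Cn^{-\delta/4}\le C/r.\tag{2.21}$$

The function $P_{t_1}\rho$ is invariant and 1-Lipschitz, and its Gaussian mean is $E\rho(G)$. So $P_{t_1}\rho(A)\le\rho(A)+2E\rho(G)$. By Markov's inequality and Lemma 2.10, $\rho(\alpha Y)\le r^2$ with probability at least $1-C/r$. Since $\|\alpha Y-Y\|_2\prec1$,
$$P(\rho(Y)>2r^2)\le C/r.\tag{2.22}$$

Scale invariance of $F$ gives $P_\tau F(\alpha Y)=P_{\tau'}F(Y)$, where $e^{\tau'}-1=(e^\tau-1)/\alpha^2$. As $\tau'-\tau\prec1/n$, Lemma 2.4(i) and (2.22) allow us to replace $\alpha Y$ by $Y$ in (2.21).

Now let $K=\lceil r^{17}\rceil$ and $\mathbf c=(c_1,\dots,c_K)$. For $\mathbf t\in\mathbb R^K$, define
$$\Phi_0(\mathbf t)=1\wedge\inf_{\rho(B)\le2r^2}\big\{P_\tau F(B)+2r^3|\mathbf t-\mathbf c(B)|\big\}.$$
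This function takes values in $[-1,1]$ and is $2r^3$-Lipschitz. By Lemma 2.4(ii) with radius $2r^2$, on $\{\rho\le2r^2\}$ it satisfies
$$|\Phi_0\circ\mathbf c-P_\tau F|\le C\exp(Cr^{10}-r^{11}/2).$$

Let $\Phi$ be the convolution of $\Phi_0$ with $N(0,K^{-2}I_K)$. Then $|\Phi-\Phi_0|\le2r^3K^{-1/2}\le1/r$, and the partial derivatives of $\Phi$ of order at most three are $O(K^3)$. By (2.21) and (2.22),
$$|EF(Y)-E\Phi(\mathbf c(Y))|\le C/r.$$

Normal data satisfy Condition A, and $\Phi$ does not depend on the law of the data. The same inequality therefore holds for $Y^G$. Lemma 2.3(iii) gives
$$|EF(Y)-EF(Y^G)|\le C/r+K^Cn^{-\delta}.$$
All bounds are uniform in $\mathcal B$. When $\varepsilon$ is a sufficiently small absolute multiple of $\delta$, the right side is at most $n^{-\varepsilon}$ for large $n$. $\square$

**Proof of Proposition 1.1.** Here $P(|x_{11}|>t)\asymp t^{-3}$ for large $t$. Fix $B>1$. A given row has two entries exceeding $B\sqrt n$ in absolute value with probability of order $1/n$. The rows are independent, so some row has such a pair with probability bounded away from zero.

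The expected number of such pairs is bounded. By independence and the law of large numbers, the expected number for which the other entries of either column have sum of squares above $2n$ tends to zero.

For any remaining pair, in row $i$ and columns $j,k$, both $Y_j$ and $Y_k$ are within $C/B$ of $\pm\Pi e_i/|\Pi e_i|$, where $e_i$ is the $i$th coordinate vector. The smallest eigenvalue of $R_n$ is then at most
$$\min_\pm|Y_j\pm Y_k|^2/2\le C/B^2.$$
For large fixed $B$, this is less than $(1-\gamma^{-1/2})^2/2$. By Lemma 2.3(i), the probability that $R_n^G$ has so small an eigenvalue tends to zero. $\square$
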